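\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\title{Delay in Stochastic Matching on Hypergraphs:\\ the Second-Order Conservation Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

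\begin{abstract}
Items of $n$ classes arrive as independent Poisson processes of rates $\lambda$ and depart in the groups allowed by a hypergraph with incidence matrix $A$. The conservation equation $A\mu=\lambda$ is known to decide whether the queues can be stabilized. We show that a second-order counterpart, $AZ+Z^\top A^\top=\diag(\lambda)$, tells how long they must be, up to logarithmic factors and an additive term.

The two equations define a convex program, of value $S$. When hyperedges have bounded size, every policy, even a clairvoyant one, has a long-run mean total queue of at least $\Omega(S/\log n)-n$. One online policy, which does not know the rates, achieves $O(\sqrt{\log n}\,(S+n))$. The constants depend only on the bound on the hyperedge size, so the estimate is uniform over hypergraphs, rates and heavy-traffic regimes. We also give a version for hyperedges of any size. On graphs with general position gap $\epsilon$, the mean total queue of the policy is $O(\log^{3/2}(n)/\epsilon)$.

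For infinite, locally finite hypergraphs that are $\Z^d$-periodic, with periodic rates, we obtain an exact criterion. Uniformly bounded mean queues are achievable if and only if the conservation equation has a nonnegative periodic solution on whose support the inverse of the least singular value of the Fourier symbol is integrable. Surjectivity, which is necessary on finite hypergraphs, is no longer required.
\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic matching system receives items of several classes at random times and stores them until they can leave together. The admissible groups are the hyperedges of a hypergraph $G$. They may be exchange cycles among patient--donor pairs, sets of links measured jointly in a quantum switch, or the components of a product.

Stability is understood for such systems. Let $A$ be the incidence matrix of $G$ and $\lambda$ the vector of arrival rates. Mathieu~\cite{M26} and, independently, Nguyen and Bu\v{s}i\'c~\cite{NB26} proved that a stabilizing policy exists exactly when $A\mu=\lambda$ has a nonnegative solution whose support spans $\R^n$. This criterion does not distinguish a system that can be run with short queues from one that cannot. Delay guarantees over the whole stability region are the last open question of~\cite{M26}.

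The known estimates are sharp when the hypergraph is fixed and a slack $\epsilon$ tends to zero, in which case they identify the order $1/\epsilon$. Their constants depend on the hypergraph, and these constants dominate when there are many classes. On the odd cycle with $n$ classes and equal rates, the lower bound of~\cite[Cor.~5.3]{M26} is of order $n$, while the upper bound of~\cite[Prop.~6.4]{M26} is of order $n^2$. A large system has many nearly critical directions, which evolve on different time scales and share the same hyperedges. We look for one quantity that accounts for all of them.

\paragraph*{Contributions.}
\begin{itemize}
\item \emph{A characterization of delay, up to logarithmic factors and an additive term} (Theorem~\ref{thm:main}). We attach to $(G,\lambda)$ a convex program of value $S$. Suppose here that hyperedges have bounded size.
\begin{itemize}
\item Every policy, clairvoyant or not, has a long-run mean total queue of at least $\Omega(S/\log n)-n$.
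\item An online policy defined from $G$ alone achieves $O(\sqrt{\log n}\,(S+n))$ at all stabilizable rates. It is thus within a factor $O(\log^{3/2}n)$ of the clairvoyant optimum whenever that optimum is at least $n$.
\item For rational rates, $S+n$ can be computed within a constant factor in polynomial time.
\end{itemize}
\item \emph{An exact criterion on periodic hypergraphs} (Theorem~\ref{thm:lattice}). With periodic rates on a locally finite $\Z^d$-periodic hypergraph, an integral test decides whether the mean queues can be bounded uniformly over the classes. The answer is the same for online and clairvoyant policies.
\item \emph{Explicit cases} (Section~\ref{sec:examples}). On symmetric hypergraphs with equal rates, $S$ is an explicit multiple of the sum of the inverse singular values of $A$. On graphs with general position gap $\epsilon$, we obtain a mean queue of $O(\log^{3/2}(n)/\epsilon)$, where the bounds that we know of are polynomial in $n$.
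\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:model} defines the program and states the two theorems, which Section~\ref{sec:examples} illustrates. The lower bound is proved in Section~\ref{sec:lower}, the upper bound in Section~\ref{sec:upper}, and the periodic criterion in Section~\ref{sec:lattice}. Section~\ref{sec:conclusion} concludes. The appendices deal with unknown rates and with computation.

\section{Related work}\label{sec:related}

\paragraph*{Stability.}
The matching model on general graphs is due to Mairesse and Moyal~\cite{MM16}, and its linear-algebraic treatment to~\cite{CMVB}. Rahme and Moyal~\cite{RM21} studied greedy policies on hypergraphs, and the criterion for all policies is in~\cite{M26,NB26}. A cone criterion of the same kind was found for bin packing by Courcoubetis and Weber~\cite{CW86}.

\paragraph*{Policies and performance.}
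Asymptotically optimal controls are known for a fixed network~\cite{GW14}. With a single bottleneck in heavy traffic, the optimal holding cost is attained up to an additive constant on bipartite graphs~\cite{BM15} and, by recent work of Nguyen and Bu\v{s}i\'c, on hypergraphs~\cite{NB26opt}. Under a general position gap $\epsilon$, several policies have regret $O(1/\epsilon)$~\cite{KAG24,KAG25,G24,KQYY}. These results are finer than ours for a fixed network, and the regret bounds hold at all times, whereas we bound long-run averages. Their constants grow with the network: for instance, the queue bound of~\cite{KQYY} for static priorities on trees is $O(n^3/\epsilon)$. We know of no earlier policy whose ratio to the optimum is shown to be polylogarithmic in the size of the hypergraph.

Our starting point is the queue--activation trade-off of~\cite[Cor.~5.3]{M26}, which treats one direction at a time. From Nazari and Stolyar~\cite{NS19} we take the idea of planning matchings in a signed virtual system and executing them later.

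\paragraph*{Quadratic relaxations.}
Identities obtained from all quadratic test functions give linear programming bounds for queueing networks~\cite{KK94,BPT94}. The second-order equation used here is the covariance equation of linear control~\cite{HS87}. Rescaling a control vector to respect saturation~\cite{CM90} and treating spatially invariant systems in Fourier variables~\cite{BPD02} are also classical. Our program involves the factorization norm $\gamma_2$, which approximates hereditary discrepancy within logarithmic factors~\cite{MNT20}. What has to be proved here is that such a relaxation is nearly tight for a system whose controls are monotone and integral and whose cost is a first moment.

\paragraph*{Matching of random points.}
Our lower bound follows the scheme of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT84} in the form of~\cite{AST19}: solve a linear equation driven by the noise, then truncate the solution into a Lipschitz test function. We truncate in the time variable only, so that no geometry of the hypergraph is needed. The nearest-neighbor case of Theorem~\ref{thm:lattice} parallels the dichotomy of~\cite{HPPS09} for matchings of two Poisson processes, with time as one more dimension.

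\section{Model and main results}\label{sec:model}

\subsection{Model and policies}

A hypergraph $G$ has $n$ classes, $m$ hyperedges and an incidence matrix $A\in\N^{n\times m}$ with distinct nonzero columns $A_k$. One activation of hyperedge $k$ removes $A_{ik}$ items of each class $i$. We set
\[
a=\max_k\|A_k\|_1,\qquad L=\log\bigl(4a(n+m)\bigr).
\]
As $m\le(n+1)^a$, we have $L=O(\log(2n))$ when $a$ is bounded. For a set $J$ of hyperedges, $A_J$ is the corresponding submatrix and $A_J^+$ its pseudo-inverse. Unmarked norms are Euclidean or operator norms. The letter $C$ denotes a universal constant, whose value may change from line to line.

Arrivals are counted by independent Poisson processes $N_i$ of rates $\lambda_i>0$. We write $\Lambda=\sum_i\lambda_i$, $\Sigma=\diag(\lambda)$ and $\xi(t)=N(t)-\lambda t$. A \emph{policy} is a nondecreasing right-continuous process $M(t)\in\N^m$, with $M(0)=0$, such that the queue vector
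\[
X(t)=N(t)-AM(t)
\]
is nonnegative. It is \emph{non-anticipative}, or online, if it uses only the arrivals so far and independent randomness. Otherwise it is \emph{clairvoyant}. The benchmark is
\[
\OPT(G,\lambda)=\inf\ \liminf_{T\to\infty}\frac1T\int_0^T\E\|X(t)\|_1\,dt ,
\]
where the infimum ranges over all policies, clairvoyant ones included.

In~\cite{M26}, activations take place at arrival epochs only. Our lower bound covers such policies. For the upper bound, postponing each activation of a non-anticipative policy to the next arrival adds at most one to its long-run mean queue, since Poisson arrivals see time averages. By~\cite[Thm.~3.1]{M26}, $(G,\lambda)$ is \emph{stabilizable} if and only if some $\mu\ge0$ satisfies $A\mu=\lambda$ with $A_{\supp\mu}$ surjective. The stabilizable rates form an open set, and for them $\mu$ can be taken positive.

\subsection{The second-order conservation equation}

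Call a pair $(\mu,q)\in\R_{\ge0}^m\times\R_{\ge0}^n$ \emph{admissible} if there are vectors $u_1,\dots,u_m,x_1,\dots,x_n$ in a real Hilbert space such that
\begin{equation}\label{eq:second}
\|u_k\|\le\mu_k,\qquad \|x_i\|\le q_i,\qquad AZ+Z^\top A^\top=\Sigma,\quad\text{where } Z_{ki}=\langle u_k,x_i\rangle .
\end{equation}
For a given pair, this is a semidefinite feasibility problem in the Gram matrix of the $n+m$ vectors. Define
\[
S=S(G,\lambda)=\inf\bigl\{\|q\|_1:\ (\mu,q)\text{ admissible},\ A\mu=\lambda\bigr\}.
\]

Informally, $x_i$ is the fluctuation of queue $i$ and $u_k$ that of the activation rate of hyperedge $k$. The matrix equation says that activations remove covariance as fast as arrivals create it. The constraint on $u_k$ reflects that a nonnegative rate cannot typically deviate by much more than its mean. Testing the equation against one vector $y\in\R^n$ gives
\begin{equation}\label{eq:rankone}
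\sum_i\lambda_iy_i^2=2\Bigl\langle\sum_k\langle y,A_k\rangle u_k,\ \sum_iy_ix_i\Bigr\rangle
\le 2\|y\|_\infty\|q\|_1\sum_k|\langle y,A_k\rangle|\,\mu_k ,
\end{equation}
which has the form of the trade-off of~\cite[Cor.~5.3]{M26}.

\subsection{Characterization of delay}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every hypergraph $G$:
\begin{enumerate}
\item[(a)] for every $\lambda\in\R^n_{>0}$,
\[
\OPT(G,\lambda)\ \ge\ \frac{S(G,\lambda)}{CL}-n ;
\]
\item[(b)] one non-anticipative policy, defined from $G$ alone, satisfies for every stabilizable $\lambda$
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\|X(t)\|_1\,dt\ \le\ C\sqrt{L\log(2a)}\,\bigl(S(G,\lambda)+n\bigr)+Can .
\]
\end{enumerate}
For bounded $a$, the long-run mean queue of this policy is therefore at most $O(\log^{3/2}(2n))\,(\OPT+n)$.
\end{theorem}

Some additive terms are unavoidable: for $A=aI$, one has $S=n/2$ and $\OPT=(a-1)n/2$.

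We now turn to infinite systems. A \emph{periodic hypergraph} has classes $(z,i)\in\Z^d\times\{1,\dots,n\}$ and hyperedges $(z,k)\in\Z^d\times\{1,\dots,m\}$, with $d\ge1$. Its incidence matrix is $\sA_{(z,i),(z',k)}=A(z-z')_{ik}$, where $A(\cdot):\Z^d\to\N^{n\times m}$ has finite support, and it has no zero column. Class $(z,i)$ has rate $\lambda_i>0$, and policies are defined as above. The \emph{symbol} is
\[
\hat A(\theta)=\sum_zA(z)e^{-\mathrm{i}\langle\theta,z\rangle},\qquad\theta\in[-\pi,\pi]^d .
\]
For $J\subseteq\{1,\dots,m\}$, let $s_J(\theta)$ be the square root of the least eigenvalue of the $n\times n$ matrix $\hat A_J(\theta)\hat A_J(\theta)^*$. The measure $d\theta$ is normalized to have mass one.

\begin{theorem}\label{thm:lattice}
For a periodic hypergraph with periodic rates, the following are equivalent:
\begin{enumerate}
\item[(i)] some policy, possibly clairvoyant, has $\sup_v\limsup_{T\to\infty}\frac1T\int_0^T\E X_v(t)\,dt<\infty$, where $v$ ranges over the classes;
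\item[(i$'$)] some non-anticipative policy has $\sup_v\sup_t\E X_v(t)<\infty$;
\item[(ii)] the equation $\hat A(0)\mu=\lambda$ has a solution $\mu\in\R^m_{\ge0}$ whose support $J$ satisfies
\[
\int_{[-\pi,\pi]^d}\frac{d\theta}{s_J(\theta)}<\infty .
\]
\end{enumerate}
\end{theorem}

For $d=0$, condition (ii) would read $s_J>0$, which is the criterion of~\cite{M26}.

\emph{Proof structure.} Theorem~\ref{thm:main}(a) and the implication (i)$\Rightarrow$(ii) of Theorem~\ref{thm:lattice} both come from one inequality, Proposition~\ref{prop:key}. The converse statements come from linear feedback, modified so that no activation is ever undone. Theorem~\ref{thm:main}(b) is proved for known rates in Section~\ref{sec:upper}, and Appendix~\ref{app:oblivious} removes that knowledge.

\subsection{Properties of the program}

\begin{lemma}[From vectors to feedback]\label{lem:feedback}
Take vectors as in~\eqref{eq:second} and $\varepsilon>0$. Set $\Gamma=(\langle x_i,x_j\rangle)_{ij}+\varepsilon I$, $K=Z\Gamma^{-1}$ and $B=AK$. Then the rows of $K$ satisfy $K_k\Gamma K_k^\top\le\mu_k^2$, and for all $t\ge0$,
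\begin{equation}\label{eq:lyap}
e^{-tB}\Gamma e^{-tB^\top}+\int_0^te^{-sB}\Sigma e^{-sB^\top}ds=\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
We have $K_k\Gamma K_k^\top=K_kZ_k^\top=\langle u_k,\sum_iK_{ki}x_i\rangle\le\mu_k(K_k\Gamma K_k^\top)^{1/2}$. Since $B\Gamma+\Gamma B^\top=AZ+Z^\top A^\top=\Sigma$, the left-hand side of~\eqref{eq:lyap} has zero derivative.
\end{proof}

\begin{lemma}[Admissible pairs]\label{lem:adm}\leavevmode
\begin{enumerate}
\item[(a)] The set of admissible pairs is closed. It is preserved by increasing a coordinate and by $(\mu,q)\mapsto(\mu/c,cq)$ for $c>0$. Its image under coordinatewise squaring is convex.
\item[(b)] Let $A_J$ be surjective. Suppose that some vectors satisfy the norm bounds of~\eqref{eq:second}, and let $E=\Sigma-AZ-Z^\top A^\top$. Then $(\mu+\delta\one_J,q+\delta\one)$ is admissible for $\delta=\|A_J^+E\|^{1/2}$.
\item[(c)] $S$ is finite exactly at the stabilizable rates. There it is attained, and it is upper semicontinuous in $\lambda$.
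\item[(d)] The set of admissible pairs is convex.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Gram matrices with bounded diagonal form a compact set, and~\eqref{eq:second} is linear in the Gram matrix and in the squares $\mu_k^2$, $q_i^2$. For the scaling, replace $(u,x)$ by $(u/c,cx)$.

(b) Assume $E\ne0$, and let $Z'=\frac12A_J^+E$, extended by zero rows outside $J$. Then $AZ'+Z'^\top A^\top=E$. Append $n$ orthogonal coordinates, and use the vectors $(x_i,\delta e_i)$ and $(u_k,Z'_k/\delta)$.

(c) If $(\mu,q)$ is admissible, \eqref{eq:rankone} shows that no $y\neq0$ is orthogonal to all the columns of $J=\supp\mu$. Conversely, if $A_J$ is surjective, then (b) applied to zero vectors, followed by a scaling, gives a $q$ that is admissible with $\mu$. The infimum is attained by (a), since $\|\mu\|_1\le\Lambda$. Finally, let $(\mu,q)$ be optimal and $\lambda'\to\lambda$. By (b), $(\mu+\delta\one_J,q+\delta\one)$ is admissible for $\lambda'$, with $\delta\to0$. The solution $\mu'=\mu+A_J^+(\lambda'-\lambda)$ of $A\mu'=\lambda'$ satisfies $\mu+\delta\one_J\le(1+o(1))\mu'$, and we conclude by scaling.

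(d) Call \emph{response} a pair of square-integrable matrix functions $h:\R_{\ge0}\to\R^{n\times n}$ and $g:\R_{\ge0}\to\R^{m\times n}$ with $h(t)=\Sigma^{1/2}-A\int_0^tg$. Let $x_i$ and $u_k$ be the rows of $h$ and $g$, seen in $L^2(\R_{\ge0};\R^n)$. As $h$ and $\dot h$ are square-integrable, $h$ vanishes at infinity, and
\[
AZ+Z^\top A^\top=-\int_0^\infty\frac{d}{dt}(hh^\top)\,dt=\Sigma .
\]
Thus the pairs $(\mu,q)$ that dominate the row norms of some response are admissible. They form a convex set, because the responses form an affine space. Every admissible pair is a limit of such pairs: take $h=e^{-tB}\Sigma^{1/2}$ and $g=Kh$ in Lemma~\ref{lem:feedback}, note that $\int hh^\top\preceq\Gamma$, and let $\varepsilon\to0$.
\end{proof}

\section{Examples and applications}\label{sec:examples}

\subsection{Symmetric hypergraphs}

\begin{proposition}[Spectral formula]\label{prop:spectral}
Suppose that the automorphism group of $G$ is transitive on classes and on hyperedges, that all rates are equal, and that $A$ is surjective, with singular values $s_1,\dots,s_n$. Then
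\[
S=\frac a2\sqrt{\frac mn}\ \sum_{j=1}^n\frac1{s_j}.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:adm}(d), we may average a solution over the group. If $\lambda_0$ is the common rate, all $\mu_k$ then equal $\mu_0=n\lambda_0/(am)$, and all $q_i$ equal some $q_0$. Let $R=(AA^\top)^{1/2}$. As $\|R^{-1}A\|=1$, the Cauchy--Schwarz inequality gives
\[
\lambda_0\tr R^{-1}=2\tr(R^{-1}AZ)\le2\sqrt{mn}\,\mu_0q_0 .
\]
Equality is reached when the $x_i$ are the rows of $cR^{-1/2}$ and the $u_k$ those of $\frac{\lambda_0}{2c}A^\top R^{-3/2}$, for a suitable $c$. Indeed $AZ=\lambda_0I/2$, and by symmetry $\|x_i\|^2=c^2\tr R^{-1}/n$ and $\|u_k\|^2=\lambda_0^2\tr R^{-1}/(4c^2m)$.
\end{proof}

On the odd cycle, $s_j=2|\cos(\pi j/n)|$ and $S=\Theta(n\log n)$. The policy of Theorem~\ref{thm:main} thus holds $O(\log^{3/2}n)$ items per class on average.

Now take as hyperedges the translates of $\{0,1,3,4\}$ modulo an odd $n\ge5$. The singular values are the moduli of $(1+w)(1+w^3)$ at the $n$-th roots of unity. The double zero at $w=-1$ gives $S=\Theta(n^2)$. Here every policy holds $\Omega(n/\log n)$ items per class for large $n$, although degrees, sizes and matching rates are as regular as on the cycle.

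\subsection{Graphs}

Here $a\le2$, which allows edges, loops and discards. The hypothesis below holds in particular under a general position gap $\epsilon$ in the sense of~\cite{KAG25,KQYY}, with slack variables read as discards.

\begin{proposition}[Logarithmic dependence on the number of classes]\label{prop:graphs}
Let $a\le2$. Suppose that $A\mu=\lambda$ for some $\mu\ge0$ such that $\mu_k\ge\epsilon\Lambda>0$ on $n$ linearly independent columns. Then $S\le C\log(2n)/\epsilon$, and the policy of Theorem~\ref{thm:main} has long-run mean queue at most $C\log^{3/2}(2n)/\epsilon$.
\end{proposition}

\begin{proof}
Let $J$ be the set of these columns. Each connected component of $J$ is a spanning tree plus one column. Root the tree at a class $r$ of that column. Let $\chi_i=(-1)^{\operatorname{depth}(i)}$, and let $k(j)$ be the edge from $j$ to its parent. Then
\[
e_i=\chi_ie_r+\sum_j\chi_i\chi_jA_{k(j)},
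\]
where $j$ ranges over the classes other than $r$ on the path from $i$ to $r$. By independence, the extra column is $e_r$, $2e_r$, or $e_r+e_j$ with $\chi_j=1$. In each case, $e_r$ is a combination of the columns of the component with coefficients in $[-1,1]$.

Number the classes in depth-first order, so that components and subtrees are intervals. Up to the signs $\chi_i$, each row of $A_J^{-1}$ is then a combination of at most two indicators of intervals, with coefficients in $[-1,1]$. An interval is a disjoint union of $O(\log(2n))$ dyadic intervals, and a point lies in $O(\log(2n))$ dyadic intervals of length at most $n$. With one coordinate per dyadic interval, we get $(A_J^{-1})_{ki}=\langle u'_k,x'_i\rangle$ for vectors of squared norm $O(\log(2n))$.

Rescaling these vectors realizes $Z=\frac12A_J^{-1}\Sigma$ with $\|u_k\|\le\epsilon\Lambda$ on $J$, $u_k=0$ elsewhere, and $\|x_i\|\le C\lambda_i\log(2n)/(\epsilon\Lambda)$. This bounds $S$. The second claim follows, since $n\epsilon\le\|\mu\|_1/\Lambda\le1$.
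\end{proof}

\subsection{Lattices}

Put one class at each site of $\Z^d$, with equal rates, and take as hyperedges the translates of finite sets $F_1,\dots,F_m$. The conservation equation has a positive solution, and $s_J$ increases with $J$. By Theorem~\ref{thm:lattice}, bounded mean queues are achievable exactly when $1/s$ is integrable, where
\[
s(\theta)^2=\sum_k\Bigl|\sum_{z\in F_k}e^{\mathrm{i}\langle\theta,z\rangle}\Bigr|^2 .
\]
\begin{itemize}
\item For the pairs $\{0,e_k\}$, $k\le d$, the function $s$ is comparable to the distance to $(\pi,\dots,\pi)$ on the torus. Bounded mean queues are achievable if and only if $d\ge2$. In contrast, no finite bipartite graph is stabilizable.
\item For the sets $\{0,e_k,3e_k,4e_k\}$, $k\le d$, the function $s$ has finitely many zeros and vanishes at most quadratically at each. It vanishes exactly quadratically at $(\pi,\dots,\pi)$. The condition becomes $d\ge3$.
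\item In $\Z^2$, the single triple $\{0,e_1,e_2\}$ allows bounded mean queues, since its symbol has just two zeros, both nondegenerate. The square $\{0,1\}^2$ does not, since its symbol vanishes on a line.
\end{itemize}

\section{Delay requirements}\label{sec:lower}

The program involves second moments, while a policy only controls first moments, and its activations may come in bursts. We therefore argue on the dual side, with a bounded test function. In this section $A$ may have repeated columns, and it is assumed surjective until Section~\ref{sec:lowerproof}.

\subsection{The dual form of the program}

For weights $\alpha\in\R^n_{>0}$ and $\beta\in\R^m_{>0}$, let $D=\diag(\alpha)$, $W=\diag(\beta)$ and
\[
H=AW^{-1}A^\top,\quad R=(D^{1/2}HD^{1/2})^{1/2},\quad P=D^{1/2}R^{-1}D^{1/2},\quad \En(\alpha,\beta)=\tr(\Sigma P).
\]
The matrix $P$ solves the Riccati equation $PHP=D$.

\begin{lemma}[Duality]\label{lem:dual}
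Let $\mu,q\ge0$ and $c>0$. If $\En(\alpha,\beta)\le c\,(\sum_i\alpha_iq_i^2+\sum_k\beta_k\mu_k^2)$ for all positive weights, then $(\mu,cq)$ is admissible.
\end{lemma}

\begin{proof}
The matrix $HP=D^{-1/2}RD^{1/2}$ has positive eigenvalues. Hence $h=e^{-tHP}\Sigma^{1/2}$ and $g=W^{-1}A^\top Ph$ form a response, in the sense of the proof of Lemma~\ref{lem:adm}(d). Its rows satisfy
\[
\sum_i\alpha_i\|x_i\|^2+\sum_k\beta_k\|u_k\|^2=\int_0^\infty2\tr(h^\top PHPh)\,dt=-\int_0^\infty\frac d{dt}\tr(h^\top Ph)\,dt=\En(\alpha,\beta).
\]
Let $\mathcal C$ be the set of squared admissible pairs. It is closed, convex and upward closed. If the point $c\,(\mu^2,q^2)$ were outside $\mathcal C$, some nonnegative linear form would be strictly smaller at this point than its infimum on $\mathcal C$. A small perturbation makes the form positive, which contradicts the last display and the hypothesis. So $(\sqrt c\,\mu,\sqrt c\,q)$ is admissible, and by scaling so is $(\mu,cq)$.
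\end{proof}

\subsection{An inequality satisfied by every policy}

Theorem~\ref{thm:main} needs only the case $\gamma=1$, $\kappa=0$ of the next proposition. The two parameters serve in Section~\ref{sec:lattice}.

\begin{proposition}\label{prop:key}
Let $L$ be any number with $L\ge\log(2(n+m))$, let $1\le\gamma\le L$, and let $\kappa\ge0$. Let $M$ be nondecreasing and right-continuous with $M(0)=0$, and suppose that $X(t)=X(0)+N(t)-AM(t)\ge0$, with $X(0)$ integrable. Both $M$ and $X(0)$ may depend on the arrivals in any way. Assume that, along some sequence $T\to\infty$,
\[
\frac{\E M(T)}T\to\mu,\qquad A\mu=\lambda,\qquad \limsup\frac1T\int_0^T\E(X_i(t)-\kappa)^+dt\le q_i\quad\text{for all }i .
\]
Then, for all positive weights,
\begin{equation}\label{eq:key}
\En(\alpha,\beta)\le C\Bigl[(\kappa^2+Le^{-\gamma})\|\alpha\|_1+\frac{Le^\gamma}{\gamma^2}\Bigl(\sum_i\alpha_iq_i^2+\sum_k\beta_k\mu_k^2\Bigr)\Bigr].
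\end{equation}
\end{proposition}

\begin{proof}
Write $\En=\En(\alpha,\beta)$, and extend the arrivals independently to negative times. For a function $f$ of time with values in $\R^n$, set
\[
\nabla f=\bigl(D^{-1/2}\dot f,\ W^{-1/2}A^\top f\bigr)\in\R^{n+m}.
\]
The coordinates $r$ of $\nabla f$ are indexed by the classes and the hyperedges. On matrices, $\nabla$ acts column by column. Expectations of stationary processes are taken at time $0$.

\emph{A linear test function.} Let $\Psi(t)=\frac12D^{1/2}R^{-1}e^{-|t|R}D^{1/2}$. Direct differentiation gives
\[
-D^{-1}\ddot\Psi+H\Psi=\delta_0I,\qquad \int_\R(\nabla\Psi)^\top\nabla\Psi\,dt=\Psi(0)=\frac P2,\qquad|\dot\Psi_{jj}|\le\frac{\alpha_j}2 ,
\]
where $\delta_0$ is the Dirac mass. The numbers $\sigma_r^2=\sum_j\lambda_j\int(\nabla\Psi)_{rj}^2\,dt$ are positive, because $A$ has no zero column, and they sum to $\En/2$.

We smooth the arrivals of class $j$ over a window of length $w_j=\rho/\lambda_j$, where $\rho=Le^{-\gamma}$:
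\[
\zeta_j(t)=\frac{\xi_j(t)-\xi_j(t-w_j)}{w_j},\qquad Y_j(t)=\xi_j(t)-\frac1{w_j}\int_{t-w_j}^t\xi_j(s)\,ds .
\]
These processes are stationary, $dY=d\xi-\zeta\,dt$, and $\E Y_j^2=\rho/3$. Let $\phi=\Psi*\zeta$ and $F=\nabla\phi$. Both are stationary and continuous, and $-D^{-1}\ddot\phi+H\phi=\zeta$. We integrate by parts on $[0,1]$. The boundary terms cancel in expectation by stationarity, so that
\begin{equation}\label{eq:energy}
\E\|F\|^2=\E\langle\phi,\zeta\rangle=\sum_j\frac{\lambda_j}{w_j^2}\int_0^{w_j}\!\!\int_0^{w_j}\Psi_{jj}(s-s')\,ds\,ds'\ \ge\ \frac\En2-\frac\rho2\|\alpha\|_1 .
\end{equation}

\emph{Tails.} We have $F_r(t)=\sum_j\int f_{rj}(t-s)\,d\xi_j(s)$, where $f_{rj}$ is the moving average of $(\nabla\Psi)_{rj}$ over a window of length $w_j$. By the Cauchy--Schwarz inequality,
\[
\sum_j\lambda_j\int f_{rj}^2\le\sigma_r^2,\qquad |f_{rj}|\le\sigma_r/\sqrt\rho .
\]
In particular $\E\|F\|^2\le\En/2$. For $|y|\le\gamma$ we have $e^y-1-y\le y^2e^\gamma/\gamma^2$. The exponential formula for Poisson processes therefore gives
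\[
\log\E\exp(\pm\gamma\sqrt\rho\,F_r/\sigma_r)\le\rho e^\gamma=L .
\]
Let $F^*=\max_r|F_r|/\sigma_r$ and $b=L/(\gamma\sqrt\rho)$, so that $b^2=Le^\gamma/\gamma^2\le e^{2L}$. A union bound yields
\begin{equation}\label{eq:tail}
\PP(F^*>yb)\le e^{(2-y)L}\qquad(y\ge0).
\end{equation}

\emph{Truncation in time.} Let $c_0>6$ be a universal constant, fixed below. Consider the closed random set
\[
\mathcal T=\Bigl\{t:\ \int_t^{t+s}F^*\le(c_0+1)\,bs\ \text{ for all }s>0\Bigr\}.
\]
If $0\notin\mathcal T$, then some average of $(F^*-c_0b)^+$ over an interval $[0,s]$ exceeds $b$. The maximal ergodic inequality and~\eqref{eq:tail} give
\[
\PP(0\notin\mathcal T)\le b^{-1}\,\E(F^*-c_0b)^+\le e^{(2-c_0)L}<1 .
\]
By ergodicity, $\mathcal T$ is almost surely unbounded in both directions. Let $\psi$ be the continuous function that equals $\phi$ on $\mathcal T$ and is affine on each gap of $\mathcal T$. It is jointly stationary with the arrivals. We claim that
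\begin{equation}\label{eq:lip}
|(\nabla\psi)_r|\le(c_0+1)\,b\,\sigma_r ,
\end{equation}
everywhere if $r$ is a hyperedge and almost everywhere if $r$ is a class.

For a hyperedge, the bound holds on $\mathcal T$, where $F^*\le(c_0+1)b$ by continuity, and it extends to the gaps by convexity. For a class $i$, the definition of $\mathcal T$ shows that the restriction of $\phi_i$ to $\mathcal T$ is Lipschitz with constant $(c_0+1)b\sigma_i\sqrt{\alpha_i}$. Affine interpolation preserves this constant, which proves the claim. Since $A^\top$ is injective, \eqref{eq:lip} also shows that $\psi$ is bounded by a deterministic constant.

Almost everywhere on $\mathcal T$ we have $\nabla\psi=F$. Moreover $\E(F^*)^4\le Cb^4$ by~\eqref{eq:tail}. Hence
\[
\E\|\nabla\psi-F\|^2\le\frac\En2\,\E\bigl[(F^*+(c_0+1)b)^2\,\one\{0\notin\mathcal T\}\bigr]\le C(c_0+1)^2e^{(6-c_0)L/2}\,\En .
\]
Fix $c_0$ so that the right-hand side is at most $\En/32$ for all $L\ge1$. Then $\E\|\nabla\psi\|^2\le\En$. Integrating by parts as in~\eqref{eq:energy},
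\begin{equation}\label{eq:gain}
\E\langle\psi,\zeta\rangle=\E\langle\nabla\psi,F\rangle\ \ge\ \E\|F\|^2-\frac\En8\ \ge\ \frac38\En-\frac\rho2\|\alpha\|_1 .
\end{equation}

\emph{Testing the policy.} As $A\mu=\lambda$, we have $\zeta\,dt=d(X-Y)+A(dM-\mu\,dt)$. Therefore, on every trajectory,
\[
\int_0^T\langle\psi,\zeta\rangle\,dt=\bigl[\langle\psi,X-Y\rangle\bigr]_0^T-\int_0^T\langle\dot\psi,X-Y\rangle\,dt+\int_0^T\langle A^\top\psi,\,dM-\mu\,dt\rangle .
\]
Take expectations, divide by $T$, and let $T\to\infty$ along the sequence. The boundary term vanishes, since $\psi$ is bounded, $X\ge0$ and $\E X(T)/T\to\lambda-A\mu=0$.

Split $X_i=\min(X_i,\kappa)+(X_i-\kappa)^+$. For the first part and for $Y$, use the Cauchy--Schwarz inequality and $\E\|\nabla\psi\|^2\le\En$. For the second part and for the last integral, use~\eqref{eq:lip}. This gives
\[
\E\langle\psi,\zeta\rangle\le(\kappa+\sqrt\rho)\sqrt{\|\alpha\|_1\En}+(c_0+1)\,b\,\Bigl(\sum_i\sigma_i\sqrt{\alpha_i}\,q_i+2\sum_k\sigma_k\sqrt{\beta_k}\,\mu_k\Bigr).
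\]
Let $\Theta$ be the bracket in~\eqref{eq:key}. As $\sum_r\sigma_r^2=\En/2$, the right-hand side is at most $C\sqrt{\En\Theta}$. With~\eqref{eq:gain}, we get $\frac38\En\le\frac12\Theta+C\sqrt{\En\Theta}$, whence $\En\le C\Theta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}\label{sec:lowerproof}

Take a policy for which the limit inferior in the definition of $\OPT$ is finite, and a sequence $T\to\infty$ that attains it. Since $\|M(T)\|_1\le\|N(T)\|_1$, we may assume that $\E M(T)/T\to\mu$ and $\frac1T\int_0^T\E X\to q$. Queues increase only through arrivals, so that
\begin{equation}\label{eq:sublinear}
\E\|X(T)\|_1\le\frac1{\sqrt T}\int_{T-\sqrt T}^T\E\|X(t)\|_1\,dt+\Lambda\sqrt T=O(\sqrt T).
\end{equation}
Hence $A\mu=\lambda$.

Append to $A$ the columns $e_1,\dots,e_n$, which the policy never activates. The new matrix is surjective, and $L\ge\log(2(2n+m))$. Apply Proposition~\ref{prop:key} with $\gamma=1$ and $\kappa=0$, and then Lemma~\ref{lem:dual}. We obtain that
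\begin{equation}\label{eq:classwise}
\bigl(\mu,\ CL(q+\one)\bigr)\ \text{ is admissible.}
\end{equation}
The appended columns have rate zero, so their vectors $u_k$ vanish, and~\eqref{eq:classwise} holds for the original matrix. Thus $S\le CL(\|q\|_1+n)$. \qed

\section{Sufficiency: a near-optimal policy}\label{sec:upper}

Fix an admissible pair $(\mu,q)$ with $A\mu=\lambda$, and delete the hyperedges with $\mu_k=0$. The remaining matrix, still denoted by $A$, is surjective by~\eqref{eq:rankone}. Let $\Gamma$, $K$ and $B$ be given by Lemma~\ref{lem:feedback} with $\varepsilon=1$, so that $\Gamma\succeq I$ and $\Gamma_{ii}\le(q_i+1)^2$.

\subsection{The policy}

Linear feedback would activate the hyperedges at rates $\mu+KQ$, where $Q$ is the current imbalance. These rates can be negative, and clipping them separately would destroy~\eqref{eq:lyap}. The policy instead slows the whole feedback down, by the common factor
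\[
\omega(y)=\max\Bigl(L,\ 2\max_k\frac{|K_ky|}{\mu_k}\Bigr).
\]
The imbalance $Q(t)\in\R^n$ is defined by
\begin{equation}\label{eq:Q}
Q(t)=\xi(t)-\int_0^t\frac{BQ(s)}{\omega(Q(s))}\,ds .
\end{equation}
The drift is bounded and locally Lipschitz, so this equation has a unique pathwise solution.

The policy also builds a safety stock $p$, with
\[
p_i=32\sqrt{L\log(2a)}\,(q_i+1).
\]
Let $\nu=A^+p$ and $t_0=2\max_k|\nu_k|/\mu_k$. The \emph{fractional plan} is
\[
U(t)=\mu t+\int_0^t\frac{KQ(s)}{\omega(Q(s))}\,ds-\min(t/t_0,1)\,\nu .
\]
By construction, $0\le\dot U\le2\mu$ and $N(t)-AU(t)=Q(t)+\min(t/t_0,1)\,p$.

To round $U$, keep a remainder $f\ge0$ that starts at $0$ and grows at rate $\dot U$. Whenever $\|f\|_1$ reaches $n+1$, use Carath\'eodory's theorem to find $f'\ge0$ with $Af'=Af$ and at most $n$ nonzero entries. Plan $\lfloor f'_k\rfloor$ matchings of each type $k$, and keep the fractional parts as the new remainder. Let $\Pi(t)\in\N^m$ count the planned matchings. The \emph{virtual queue} $V=N-A\Pi$ then satisfies
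\begin{equation}\label{eq:V}
V=Q+\min(t/t_0,1)\,p+Af,\qquad Af\ge0,\qquad\|Af\|_1\le2an .
\end{equation}

\subsection{The physical mechanism}

Any plan can be executed by the following variant of the mechanism of~\cite{NS19}. A planned matching of type $k$ places $A_{ik}$ requests for class $i$. Requests are numbered in order of creation, with a fixed rule for ties, and the $j$-th request for a class receives the $j$-th item of that class. The matching is activated once all its items are present. This defines a policy $M\le\Pi$, which is non-anticipative if $\Pi$ is.

Exactly $V_i^-$ requests for class $i$ are unserved, and each waiting matching has an unserved request. Consequently,
\begin{equation}\label{eq:phys}
X=V+A(\Pi-M),\qquad\Pi_k-M_k\le\sum_{i:A_{ik}>0}V_i^-,\qquad\|X\|_1\le\sum_iV_i+a\|V^-\|_1 .
\end{equation}

\subsection{The imbalance is concentrated}

On the clock of the feedback, \eqref{eq:Q} is a linear system whose noise has intensity multiplied by $\omega$. Its fluctuations grow like $\sqrt\omega$, while $\omega$ is only linear in these fluctuations. This allows a self-bounding argument, in which no time scale of the system appears.

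\begin{lemma}\label{lem:conc}
If $v^\top\Gamma v\le1$ and $|\theta|\le1/16$, then for every $T>0$,
\[
\frac1T\int_0^T\E\,e^{\theta\langle v,Q(t)\rangle}dt\le Ce^{128\theta^2L}.
\]
\end{lemma}

\begin{proof}
\emph{Change of clock.} Fix $T$, and let $\tau(t)=\int_0^tds/\omega(Q(s))$. This process is adapted, continuous and strictly increasing, and $\tau(T)\le T/L$. For $r\ge0$, define
\[
\tilde Q(r)=\int_0^T\one\{\tau(s)\le r\}\,e^{-(r-\tau(s))B}\,d\xi(s).
\]
By~\eqref{eq:Q}, $d(e^{\tau B}Q)=e^{\tau B}d\xi$. Hence $Q(t)=\tilde Q(\tau(t))$ for $t\le T$.

For fixed $r$, write $\langle v,\tilde Q(r)\rangle=\sum_j\int_0^Tg_j\,d\xi_j$. The integrands $g_j$ are predictable. They satisfy $|g_j|\le1$, by~\eqref{eq:lyap} and $\Gamma\succeq I$. The function $w(s)=v^\top e^{-sB}\Sigma e^{-sB^\top}v$ has integral at most one on $\R_{\ge0}$, again by~\eqref{eq:lyap}. Substituting $r'=\tau(s)$,
\begin{equation}\label{eq:bracket}
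I_r:=\int_0^T\sum_j\lambda_jg_j^2\,ds\le\int_0^rw(r-r')\,\omega(\tilde Q(r'))\,dr' .
\end{equation}

\emph{Self-bounding.} Let $\mathcal M=\sup_r\E\exp(\omega(\tilde Q(r))/16)\ge1$. By Lemma~\ref{lem:feedback}, the vectors $\pm K_k^\top/\mu_k$ are valid choices of $v$. As $|\langle v,\tilde Q(r)\rangle|\le\|N(T)\|_1+\Lambda T$, the quantity $\mathcal M$ is finite. Jensen's inequality in~\eqref{eq:bracket} gives $\E e^{I_r/16}\le\mathcal M$.

Let $|\theta|\le1/8$. Since $e^y-1-y\le y^2$ for $|y|\le1$, the exponential martingale of the Poisson processes gives $\E\exp(2\theta\langle v,\tilde Q(r)\rangle-4\theta^2I_r)\le1$. By the Cauchy--Schwarz and Jensen inequalities,
\begin{equation}\label{eq:mgf}
\E\,e^{\theta\langle v,\tilde Q(r)\rangle}\le\bigl(\E\,e^{4\theta^2I_r}\bigr)^{1/2}\le\mathcal M^{32\theta^2}.
\end{equation}
Apply this with $\theta=1/8$ to the vectors $\pm K_k^\top/\mu_k$. The definition of $\omega$ gives $\mathcal M\le e^{L/16}+2m\mathcal M^{1/2}$. Therefore $\mathcal M^{1/2}\le e^{L/16}+2m\le e^L$. It follows that $\E\,\omega(\tilde Q(r))^2\le CL^2$, and that the right-hand side of~\eqref{eq:mgf} is at most $e^{64\theta^2L}$.

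\emph{Return to real time.} We have
\[
\int_0^Te^{\theta\langle v,Q(t)\rangle}dt\le\int_0^{T/L}e^{\theta\langle v,\tilde Q(r)\rangle}\,\omega(\tilde Q(r))\,dr .
\]
For $|\theta|\le1/16$, the Cauchy--Schwarz inequality bounds the mean of the last integrand by $CLe^{128\theta^2L}$.
\end{proof}

\subsection{The mean queue}

\begin{proposition}[Known rates]\label{prop:upper}
The policy above satisfies, for all $T\ge t_0$,
\[
\frac1T\int_{t_0}^T\E\|X(t)\|_1\,dt\le C\sqrt{L\log(2a)}\,(\|q\|_1+n)+2an .
\]
For all $T>0$, it also satisfies $\frac1T\int_0^T\E\|X(t)\|_1^2\,dt\le Ca^2\|p\|_1^2$.
\end{proposition}

\begin{proof}
Write $\overline\E$ for the expectation averaged over $[0,T]$. Let $y_i=Q_i/(q_i+1)$ and $\theta=\frac1{16}\sqrt{\log(2a)/L}$. Lemma~\ref{lem:conc} gives $\overline\E e^{\theta|y_i|}\le C\sqrt{2a}$. Let $c=2\log(2a)/\theta$, which equals $p_i/(q_i+1)$. For $j=1,2$,
\[
\overline\E\bigl[((|y_i|-c)^+)^j\bigr]\le C\theta^{-j}e^{-\theta c}\sqrt{2a}\le Cc^j/a .
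\]
Hence $\overline\E Q_i^2\le Cp_i^2$ and $a\,\overline\E(Q_i+p_i)^-\le Cp_i$. For $t\ge t_0$, \eqref{eq:V} and~\eqref{eq:phys} give
\[
\|X\|_1\le\|Q\|_1+\|p\|_1+2an+a\|(Q+p)^-\|_1 ,
\]
which proves the first bound. At all times they give $\|X\|_1\le(1+a)\|Q\|_1+\|p\|_1+2an$, which proves the second.
\end{proof}

With an optimal pair $(\mu,q)$, this is the bound of Theorem~\ref{thm:main}(b) for a policy that knows $\lambda$. Appendix~\ref{app:oblivious} completes the proof.

\begin{remark}[Prescribed matching rates]
Both bounds apply to each solution $\mu$ of the conservation equation separately. For the lower bound, this is~\eqref{eq:classwise}. For the upper bound, take $\Pi=\lfloor U\rfloor$, which replaces $2an$ by $am$. The argument of~\eqref{eq:sublinear} gives $\E\|Q(T)\|_1=O(\sqrt T)$. The matrix $B$ is invertible, because $B\Gamma+\Gamma B^\top=\Sigma$. So~\eqref{eq:Q} implies $\E U(T)/T\to\mu$, and~\eqref{eq:phys} implies $\E M(T)/T\to\mu$. The program therefore also describes the trade-off between matching rates and delay.
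\end{remark}

\section{Periodic hypergraphs}\label{sec:lattice}

We prove Theorem~\ref{thm:lattice}, in which (i$'$)$\Rightarrow$(i) is immediate. In this section, the constants $c$, $c'$ and those implicit in $O(\cdot)$ may depend on the hypergraph, the rates and $\mu$.

\begin{lemma}[Dichotomy]\label{lem:dich}
Let $\mathcal V(\epsilon)$ be the measure of $\{\theta:s_J(\theta)\le\epsilon\}$. If $1/s_J$ is integrable, then so is $s_J^{-1-\eta}$ for some $\eta\in(0,1)$. Otherwise, there is $c>0$ such that $\mathcal V(\epsilon)\ge c\epsilon$ for all small $\epsilon$.
\end{lemma}

\begin{proof}
The sublevel sets of $s_J$ form a globally subanalytic family. By the theorem of Comte, Lion and Rolin~\cite{CLR00}, the volume of the members of such a family is a polynomial in globally subanalytic functions of the parameter and in their logarithms. In one variable, these functions have convergent Puiseux expansions at $0$. Hence either $\mathcal V$ vanishes near $0$, or $\mathcal V(\epsilon)\sim c\,\epsilon^{r}|\log\epsilon|^{j}$ with $c>0$, $r\ge0$ and $j\in\N$. The first alternative of the lemma holds if $\mathcal V$ vanishes or $r>1$, and the second one if $r\le1$.
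\end{proof}

\subsection{Necessity}

Assume (i). On a box of side $\ell$, the divergence of the integral may be only of order $\log\ell$, which is also the factor lost in Theorem~\ref{thm:main}(a). We recover it by passing to a stationary regime and using the parameters $\kappa$ and $\gamma$.

\emph{A stationary regime.} Consider the integer array formed by the queues $X_v(t)$, $t\in\N$, and by the numbers of arrivals and activations in each slot $(t,t+1]$. We have $\E X_v(t+1)\le\int_t^{t+1}\E X_v+\lambda_v$. The activations of a hyperedge in a slot are bounded by the queue plus the arrivals of any of its classes.

By (i), there are integers $T_j\ge j$ such that $\int_0^{2T_j}\E X_v\le cT_j$ for all classes located in $[-2j,2j]^d$. Shift the array by a uniform integer point of $[-j,j]^d\times[0,T_j)$. Each entry of the shifted array has bounded mean as $j\to\infty$, so a subsequence converges in law. The limit is invariant under shifts of space and time, it satisfies the balance equation, and its arrival counts are independent Poisson variables. Its entries have finite means by Fatou's lemma.

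Place the arrivals of each slot independently and uniformly in it, and the activations at its end. We obtain $X(t)=X(0)+N(t)-\sA M(t)\ge0$ with Poisson arrivals. Let $\mu_k=\E M_{(0,k)}(1)$ and $J=\supp\mu$. By stationarity, $\hat A(0)\mu=\lambda$, and hyperedges whose type is not in $J$ are never activated. Integrability gives
\[
\varepsilon_\kappa:=\max_i\int_0^1\E\bigl(X_{(0,i)}(t)-\kappa\bigr)^+dt\longrightarrow0\qquad(\kappa\to\infty).
\]

\emph{Restriction to a box.} Suppose that $1/s_J$ is not integrable. Keep the classes located in $\{1,\dots,\ell\}^d$, and the nonzero restrictions to them of the columns of type in $J$. Append one unit column per class, never activated. Given $\beta_0>0$, choose $\alpha=\one$, $\beta=\beta_0$ on the original columns, and $\beta=\beta_0\ell^2$ on the appended ones. If $H_\ell$ is the principal submatrix of $\sA_J\sA_J^\top$ on the box, then
\[
\En(\alpha,\beta)\ge(\min_i\lambda_i)\sqrt{\beta_0}\,\tr\bigl[(H_\ell+\ell^{-2}I)^{-1/2}\bigr].
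\]

The matrix $H_\ell$ differs in $O(\ell^{d-1})$ rows from its periodized version. The eigenvalues of the latter are those of $\hat A_J(\theta)\hat A_J(\theta)^*$, for $\theta$ on the grid of mesh $2\pi/\ell$. The function $s_J$ is Lipschitz. By interlacing, the number of eigenvalues of $H_\ell$ in $[0,\epsilon^2]$ is therefore at least
\[
\ell^d\,\mathcal V\bigl(\epsilon-O(1/\ell)\bigr)-O(\ell^{d-1}).
\]
By Lemma~\ref{lem:dich}, this is at least $c\,\ell^d\epsilon$ when $\ell$ is large and $\ell^{-1/2}\le\epsilon\le\epsilon_0$, for a fixed $\epsilon_0>0$. The corresponding eigenvalues of $(H_\ell+\ell^{-2}I)^{1/2}$ are at most $2\epsilon$. Writing $1/x=\int_x^\infty y^{-2}dy$ and summing over the eigenvalues, we get
\[
\En(\alpha,\beta)\ge c\sqrt{\beta_0}\,\ell^d\log\ell .
\]

Apply Proposition~\ref{prop:key} along the integers, with $L=(d+1)\log\ell$ and all $q_i$ equal to $\varepsilon_\kappa$. Divide by $\ell^d\log\ell$ and let $\ell\to\infty$:
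\[
\sqrt{\beta_0}\le c'\Bigl(e^{-\gamma}+\frac{e^\gamma}{\gamma^2}\bigl(\varepsilon_\kappa^2+\beta_0\bigr)\Bigr).
\]
The constant $c'$ does not depend on $\beta_0$, $\gamma$ or $\kappa$. Let $\kappa\to\infty$ and take $\beta_0=\gamma^2e^{-2\gamma}$. We find $\gamma\le2c'$ for every $\gamma\ge1$, a contradiction. Hence (ii) holds. \qed

\subsection{Sufficiency}

Assume (ii), and keep only the hyperedges whose type is in $J$. Write $s=s_J$, and take $\eta$ from Lemma~\ref{lem:dich}. Let $R$ and $K$ be the real convolution operators with symbols $\hat R=(\hat A\hat A^*)^{1/2}$ and $\hat K=\hat A^*\hat R^{-1}$. Then $\sA K=R$, and $\|\hat K(\theta)\|=1$ almost everywhere. For $t\in\N$, define
\[
Q(t)=\int_0^te^{-(t-r)R}\,d\xi(r),\qquad U(t)=\mu t+\int_0^t\Bigl(\int_0^{t-r}Ke^{-yR}dy\Bigr)d\xi(r).
\]
The operators are bounded on $\ell^2$, so each coordinate is a well-defined integral in $L^2$. It depends only on the arrivals up to time $t$. We have $N(t)-\sA U(t)=Q(t)$, and Parseval's identity gives
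\[
\E Q_v(t)^2\le(\max_i\lambda_i)\int\frac{d\theta}{2s(\theta)} .
\]

For each hyperedge $e$, plan $\Pi_e(t)=\max\{\lfloor U_e(t')\rfloor:t'\in\N,\ t'\le t\}$ matchings by time $t$. For integers $1\le h\le t$, let $\Delta_h=U_e(t)-U_e(t-h)-\mu_eh$. Then
\begin{equation}\label{eq:track}
-1\le\Pi_e(t)-U_e(t)\le\sum_{h=1}^t(|\Delta_h|-\mu_eh)^+ .
\end{equation}

The variable $\Delta_h$ is the integral against $d\xi$ of a deterministic function $g$ of the class and of time. At lag $r$, this function is a row of a convolution operator whose symbol has norm at most
\[
\chi(r,\theta)=\int_{(r-h)^+}^re^{-ys(\theta)}dy .
\]
Now $\chi\le\min(h,1/s)$ and $\int_0^\infty\chi\,dr=h/s$. Therefore
\[
\|g\|_\infty\le\int\frac{d\theta}s,\qquad\|g\|_2^2\le\int\frac hs\min\Bigl(h,\frac1s\Bigr)d\theta\le h^{2-\eta}\int\frac{d\theta}{s^{1+\eta}} .
\]
So $\Delta_h$ is centered, and each of its cumulants of order at least two is $O(h^{2-\eta})$. For even $j$, it follows that $\E\Delta_h^j=O(h^{j(1-\eta/2)})$, and
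\[
\E(|\Delta_h|-\mu_eh)^+\le\frac{\E\Delta_h^j}{(\mu_eh)^{j-1}}=O(h^{1-j\eta/2}).
\]
This is summable for $j>4/\eta$.

By~\eqref{eq:track}, the coordinates of $V=N-\sA\Pi$ are bounded in $L^1$, uniformly over classes and integer times. The same then holds at all times, because $\Pi$ is constant between integers. Each class lies in boundedly many hyperedges, so the mechanism of Section~\ref{sec:upper} is well defined. The first two relations of~\eqref{eq:phys} give $\sup_v\sup_t\E X_v(t)<\infty$, which is (i$'$). \qed

\section{Conclusion and open questions}\label{sec:conclusion}

The two conservation equations give a common account of stability and delay. The program that they define is feasible exactly when the problem is stabilizable. For hyperedges of bounded size, its value determines $\OPT+n$ within a factor $O(\log^{3/2}n)$, and neither the rates nor the future arrivals need to be known to reach that level. On periodic hypergraphs, the same method yields an exact criterion.

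We do not know which of the logarithmic factors are necessary, either for this program or for efficient algorithms in general. Even on odd cycles, the exact order of the optimal queue remains open. Theorem~\ref{thm:main} is not informative when the optimal queue is much smaller than $n$. It also treats all classes alike: the lower bound~\eqref{eq:classwise} holds class by class, but our upper bound controls the total queue only. Finally, our policies use global information, and one may ask what is lost when each hyperedge sees only its own classes.

\appendix

\section{Unknown rates}\label{app:oblivious}

We complete the proof of Theorem~\ref{thm:main}(b). Let $\lambda$ be stabilizable. The constants $c$ and those in $O(\cdot)$ may depend on $(G,\lambda)$. They appear only in terms that vanish in the limit.

\emph{Policies for nearby rates.} For each stabilizable $\lambda'$, let $(\mu,q)$ be an optimal pair, and let $\mu^0$ be a solution of $A\mu^0=\lambda'$ that maximizes $\min_k\mu^0_k$. Let $\Phi_{\lambda'}$ be the policy of Section~\ref{sec:upper} for the admissible pair $((\mu+\mu^0)/2,2q)$. In a neighborhood of $\lambda$, we have $S(G,\lambda')\le S(G,\lambda)+1$ by Lemma~\ref{lem:adm}(c), and $\min_k\mu_k^0$ is bounded away from zero. So $p$ and $t_0$ are bounded there. By Proposition~\ref{prop:upper}, when $\Phi_{\lambda'}$ is run at rates $\lambda'$,
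\begin{equation}\label{eq:local}
\int_0^T\E_{\lambda'}\|X\|_1\le\bar q\,T+c,\qquad\int_0^T\E_{\lambda'}\|X\|_1^2\le cT
\end{equation}
for all $T$, where $\bar q=C\sqrt{L\log(2a)}\,(S(G,\lambda)+n)+2an$.

\emph{Emptying the system.} Given a queue vector $x$, start the virtual queue at $V=x$ and use the rule \textsf{VQML} of~\cite{M26}. Just before each arrival is recorded, this rule plans two copies of the first hyperedge that maximizes $\langle V,A_k\rangle$ if the maximum is positive, and nothing otherwise. It does not use the rates.

By~\cite[Lemmas~6.2 and~A.1]{M26}, the origin is accessible from every state of $\Z^n$, and the one-step drift of $\|V\|^2$ is at most $c-2\varepsilon\|V\|_1$ for some $\varepsilon>0$. The drift is thus at most $-\varepsilon\|V\|_1$ outside a finite set. By accessibility, the mean number of visits to this set before $V$ hits $0$ is bounded uniformly in $x$. Summing the drift up to the hitting time bounds the mean of $\sum\|V\|_1$ by $c(1+\|x\|_1^2)$. Execute the plan by the mechanism of Section~\ref{sec:upper}, with the initial items counted as the first arrivals. Then~\eqref{eq:phys} gives $\|X\|_1\le a\|V\|_1$. So the system empties almost surely, and the mean of $\int\|X\|_1\,dt$ until then is at most $c(1+\|x\|_1^2)$.

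\emph{The policy.} Time is cut into cycles $j=1,2,\dots$, each starting from the empty state. Let $\ell_j=\log(j+2)$ and $\lambda^{(j)}=N(j-1)/j$. Cycle $j$ first runs $\Phi_{\lambda^{(j)}}$ for an independent time, uniform on $[\ell_j,2\ell_j]$. If $\lambda^{(j)}$ is not positive and stabilizable, it idles for that time instead. It then cancels the waiting planned matchings and empties the system as above. Cycle $j$ starts no earlier than time $j-1$, so the policy is non-anticipative. It depends on $G$ alone.

\emph{Cost of a cycle.} Condition on the past at the start of cycle $j$. Let $X$ be the queue that its first phase would produce if it were not interrupted. The mean of $\int\|X\|_1$ over the cycle is at most the mean of
\[
\Xi=\int_0^{2\ell_j}\|X\|_1\,dt+\frac c{\ell_j}\int_{\ell_j}^{2\ell_j}\bigl(1+\|X\|_1^2\bigr)\,dt .
\]
The queue is at most the number of arrivals, so $\E_\lambda\Xi^2=O(\ell_j^4)$ whatever $\lambda^{(j)}$ is.

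By Chebyshev's inequality, $\|\lambda^{(j)}-\lambda\|_1\le j^{-1/4}$ outside an event of probability $O(j^{-1/2})$. In that case, arrivals of rates $\lambda$ and $\lambda^{(j)}$ can be coupled so that they differ on $[0,2\ell_j]$ with probability at most $2\ell_jj^{-1/4}$. For large $j$, the Cauchy--Schwarz inequality and~\eqref{eq:local} then give
\[
\E_\lambda\Xi\le\E_{\lambda^{(j)}}\Xi+O(\ell_j^{5/2}j^{-1/8})\le2\bar q\,\ell_j+O(1).
\]
The exceptional event contributes $O(\ell_j^2j^{-1/2})$. The unconditional mean cost of cycle $j$ is therefore at most $(2\bar q+o(1))\,\ell_j$.

Only the cycles with $\ell_1+\dots+\ell_{j-1}\le T$ can start by time $T$. Summing over them, the long-run mean queue is at most $2\bar q$. \qed

\section{Computing the program}\label{app:compute}

Let $\lambda$ be rational and stabilizable. We use the following form of the ellipsoid method~\cite[\S4.3]{GLS88}. A convex function that can be evaluated in polynomial time can be minimized to any accuracy, in polynomial time, over a convex body given by a weak membership test and by an inner and an outer ball.

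Compute a positive solution $\mu^0$ of $A\mu^0=\lambda$. By Lemma~\ref{lem:adm}(b) applied to zero vectors, and a scaling, compute $q^0\ge\one$ such that $(\mu^0/2,q^0)$ is admissible. Both vectors have polynomial size. Let $\mathcal B$ be the convex set of admissible pairs with
\[
A\mu=\lambda,\qquad\mu\ge\mu^0/2,\qquad q\ge\one,\qquad\|q\|_1\le3\|q^0\|_1 .
\]
It is bounded. Within its affine hull, it contains the ball of center $(\mu^0,2q^0)$ and radius $\min(1,\min_k\mu_k^0/2)$. If $(\mu,q)$ is optimal for $S$, then $((\mu+\mu^0)/2,\,2q+\one)\in\mathcal B$. The minimum of $\|q\|_1$ over $\mathcal B$ therefore lies between $\max(S,n)$ and $2S+n$.

It remains to test weak membership for a pair that satisfies the linear constraints. Minimize the norm of $\Sigma-AZ-Z^\top A^\top$ over the Gram matrices that obey the norm bounds of~\eqref{eq:second}. This is again a convex problem over a body with explicit inner and outer balls. If the computed minimum exceeds the tolerance, the pair is not admissible. Otherwise, Lemma~\ref{lem:adm}(b) and a scaling make it admissible after a small increase of $q$, and a small step toward the center brings it into $\mathcal B$. A tolerance with polynomially many bits suffices. Hence $S+n$ can be computed within a constant factor in polynomial time.

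\end{document}
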